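\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{Definition}
\newcommand{\ret}{\mathrm{ret}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}

\title{Link Delay Estimation via Shortest Paths:\\ Optimal Numbers of Boundary Nodes and Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In network tomography, link delays are inferred from end-to-end probes whose routes are usually fixed by the network. We determine, up to constant factors, what this inference costs under shortest-path routing in a random regular network of any fixed degree $D\ge4$, with $n$ links and about $m$ randomly placed boundary nodes. There is a threshold at $m\asymp\sqrt n\log n/\sqrt{\log\log n}$. Below it the network is not even 1-identifiable, and above it every link delay is determined. Above the threshold, for every $k$, the least number of probes from which $l_1$ minimization recovers any $k$ congested links is of order $(n/L)\log(en/k)/\log(1+n/(kL))$, where $L=\log(m^2/n)$. The recovery is stable under small delays on the other links. The usual expander criterion cannot give such results, since it fails for every choice of routes once $2k$ reaches the degree of an interior node. We replace it by a criterion that paths can satisfy. The probe count extends to irregular networks of bounded degree.
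\end{abstract}

\section{Introduction}\label{S:intro}

An operator who wants to locate congestion can rarely measure each link directly. \emph{Network tomography} \cite{vardi} uses instead the delays of probes exchanged by a set of accessible \emph{boundary nodes}. The literature divides according to who chooses the routes.

\begin{itemize}
\item \textbf{Controllable Routing:} The operator prescribes the trajectory of each probe. The networks in which all delays are identifiable have been characterized \cite{ma}, and there are efficient designs for the case of few congested links \cite{xu,frantic}.
\item \textbf{Predetermined Routing:} Each pair of boundary nodes has one route, typically a shortest path, and the operator only decides which pairs to probe. This is the setting of Firooz and Roy \cite{firooz}, and of the present work.
\end{itemize}

Delays add along a path. If $\bx\in\mathbb R^n$ lists the delays of the $n$ links, then $r$ probes return
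\begin{equation}\label{E:model}
\mathbf y=\bR\bx ,
\end{equation}
where each row of the $r\times n$ routing matrix $\bR$ is the indicator vector of a route. A vector is \emph{$k$-sparse} if it has at most $k$ nonzero entries. As in \cite{firooz}, the network is \emph{$k$-identifiable} if distinct $k$-sparse vectors give distinct measurements. The standard estimate is a solution of the linear program (LP)
\begin{equation}\label{E:LP}
\min\|\bx'\|_1\quad\text{s.t.}\quad\bR\bx'=\mathbf y .
\end{equation}

\begin{definition}
A matrix is $k$-stable if $\|\bw_S\|_1\le\frac16\|\bw\|_1$ for every $\bw$ in its null space and every set $S$ of at most $k$ coordinates.
\end{definition}

This is the familiar null space property \cite{berinde,FR}. If $\bx'$ solves Eq.~\eqref{E:LP} and $\bw=\bx'-\bx$, then $\|\bx'\|_1\le\|\bx\|_1$ gives $\|\bw\|_1-2\|\bw_S\|_1\le2\|\bx_{S^c}\|_1$. For a $k$-stable matrix, therefore,
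\begin{equation}\label{E:error}
\|\bx-\bx'\|_1\le3\|\bx_{S^c}\|_1\quad\text{for all $\bx$ and all $|S|\le k$.}
\end{equation}

Firooz and Roy \cite{firooz} asked how often a random network with shortest-path routing admits a guarantee like Eq.~\eqref{E:error}. They relaxed the expander criterion of Berinde et al. \cite{berinde} and tested it on simulated topologies. The proved probe counts that we know of require control of the routes. Xu, Mallada and Tang \cite{xu} use $O(Tk\log n)$ random walks, where $T$ is the mixing time, and need node degrees of order at least $kT^2$. Wang et al. \cite{wang} measure arbitrary connected sets of nodes, and Cai et al. \cite{frantic} let a probe loop over a link. Boolean measurements are treated in \cite{cheraghchi,spang,bartolini}. For those, no saving is possible once $k$ reaches twice the degree \cite{spang}. The closest random model is that of Anandkumar, Hassidim and Kelner \cite{anand}, who study the different problem of discovering an unknown topology. With shortest paths in a sparse random graph on $N$ nodes, they use about $N^{5/6}$ participants and show that about $N^{1/2}$ are necessary.

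\subsection{Contributions and Organization}

Our main result, Theorem~\ref{T:main}, answers the question of \cite{firooz} for random regular networks. It gives the order of the number of randomly placed boundary nodes that are needed. It also gives the order of the optimal number of probes for every $k$, in terms of
\begin{equation}\label{E:psi}
\Psi(n,\ell,k)=\frac n\ell\cdot\frac{\log(en/k)}{\log\big(1+\frac{n}{k\ell}\big)} .
\end{equation}
For $k\ge n/\ell$ this is of order $k\log(en/k)$, which $l_1$ minimization needs even when the measurements are unconstrained. To our knowledge, neither the threshold nor an order-optimal probe count was known for shortest-path routing in such networks.

Section~\ref{S:routing} shows why the expander criterion must be given up. Section~\ref{S:ident} introduces its replacement (Theorem~\ref{T:criterion}) and constructs optimal families of short paths that satisfy it (Theorem~\ref{T:design}). Section~\ref{S:random} contains the main theorem and an extension to irregular networks (Theorem~\ref{T:irregular}). Section~\ref{S:concl} concludes, and the proofs are collected in the Appendix.

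\emph{Notations}: a network is a simple undirected graph $G=(V,E)$ with $N$ nodes and $n$ links. If it is $D$-regular, we put $q=D-1$. Matrices and vectors are bold. The vector $\bx_S$ agrees with $\bx$ on $S$ and is zero elsewhere, and $\one_S$ is the indicator of $S$. A \emph{walk} is always oriented and non-backtracking, i.e., it never reverses the link it has just used. A \emph{path} is a walk with no repeated node, and length counts links. A \emph{ball} is the subgraph induced by the nodes within a given distance of a node. Logarithms without a base are natural. The positive constants $c,C$ may change from line to line, and depend only on the parameters fixed in the statement at hand. ``W.h.p.'' means with probability tending to one as $N\to\infty$.

\section{Routing Matrix and Bipartite Expansion}\label{S:routing}

A routing matrix defines a bipartite graph with links on the left and routes on the right. This graph is a \emph{$(\phi,d,\epsilon)$-expander} if every link lies on exactly $d\ge1$ routes and every set $F$ of at most $\phi$ links meets at least $(1-\epsilon)d|F|$ routes. The LP recovers $k$-sparse vectors when $\phi=2k$ and $\epsilon<1/6$ \cite{berinde}, and \cite{firooz} studies $\epsilon\le1/4$.

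Now let $F$ consist of the links at an interior (non-boundary) node. A route that enters this node must leave it, so every route contains either no link of $F$ or exactly two. Hence $F$ meets exactly $d|F|/2$ routes, which proves the following.

\begin{lemma}\label{L:nogo}
If some interior node has degree between $1$ and $\phi$, then no set of routes forms a $(\phi,d,\epsilon)$-expander with $\epsilon<1/2$.
\end{lemma}

In a network of bounded degree with an interior node, the criterion can thus certify only a bounded number of congested links. A variant in \cite{firooz} imposes expansion separately on the links of each left degree. It does not restrict sets that mix degrees, and we do not rely on it.

The overlap of routes at a node is nevertheless harmless for real-valued delays. Let $Q$ be a walk from $u$ to $v$, let $a_1,a_2$ be walks from $u$, and let $a_3,a_4$ be walks from $v$. Write $[\,\cdot\,]$ for the vector that counts the uses of each link, and concatenate walks with the obvious reversals. Then
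\begin{equation}\label{E:four}
2[Q]=[a_1Qa_3]+[a_2Qa_4]-[a_1a_2]-[a_3a_4].
\end{equation}
This is the classical four-point identity for trees \cite{buneman}, used in tomography for example in \cite{anand}. Emulating a measurement by cancellation between probes also appears in \cite{wang,frantic}. We apply Eq.~\eqref{E:four} twice: with short walks $a_i$ to deal with local overlaps, and with long ones to reach the boundary.

\section{Path Expanders and Network Identifiability}\label{S:ident}

In this section a measured path may have its ends anywhere in the network.

\subsection{Path Expanders}

Let $G$ be $D$-regular with $D\ge3$. Fix an integer $b\ge1$, put $h=4b+1$, and call a walk of length $h$ a \emph{state}. Let $\mathcal Q$ be a list of paths, with repetitions allowed. For $X\subset V$, let $\ret(X)$ be the number of pairs $(u,Q)$ such that $Q\in\mathcal Q$, $u\in X$ lies on $Q$, and $Q$ contains a node of $X$ more than $b$ steps from $u$ along $Q$.

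\begin{definition}\label{D:pe}
A list of paths $\mathcal Q$ and a set of links $E_1$ form a $(\phi,d,b,\eta)$-path expander if
\begin{itemize}
\item every state is a subpath of at least $d$ members of $\mathcal Q$, or has all its links in $E_1$;
\item $\ret(X)\le\eta\,dq^h|X|$ whenever $|X|\le\phi$.
\end{itemize}
Its matrix has a row for each path in $\mathcal Q$ and a unit row for each link in $E_1$.
\end{definition}

The second condition ignores overlaps within $b$ steps, such as those behind Lemma~\ref{L:nogo}. The first supplies enough local patterns to undo them.

\begin{theorem}\label{T:criterion}
If $\bw$ lies in the null space of a $(4k,d,b,\eta)$-path expander and $|S|\le k$, then
\[
\|\bw_S\|_1\le96Dq^3(b+1)\,\eta\,\|\bw\|_1 .
\]
\end{theorem}
\emph{Proof}: see Appendix.

\subsection{$k$-identifiability from Short Paths}

We need one property of the topology, namely that small subgraphs are close to forests. The \emph{excess} of a graph is its number of links minus its number of nodes.

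\begin{definition}
For $A\ge2$, a network is $A$-thin if every subgraph with $1\le v\le N/A$ nodes has excess at most $Av/\log(N/v)$.
\end{definition}

\begin{theorem}\label{T:design}
Fix $D\ge3$ and $A\ge2$. Let $G$ be $D$-regular and $A$-thin, and let $\ell\ge1$ be an integer. Let $\mathcal A$ be a set of paths that contains every single link and, for each $t\le\ell$, at least a fraction $1-\ell^{-2}$ of the walks of length $t$. Then for every $1\le k\le n$ there is a $k$-stable matrix whose rows are at most $C\Psi(n,\ell,k)$ members of $\mathcal A$.
\end{theorem}
\emph{Proof}: see Appendix.

For small $k$ the theorem allows only a bounded number of paths per link on average. Independent random paths would then miss a constant fraction of the links. We instead join the states into long tracks by random permutations, so that the first condition of Definition~\ref{D:pe} holds automatically. The work lies in controlling the dependence between tracks.

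The count is optimal, even among rows that are not paths.

\begin{lemma}\label{L:lower}
Suppose that a binary $r\times n$ matrix has a set $E_0$ of at least $n/2$ columns in which each row has at most $\ell$ ones, where $\ell\ge1$. If every $k$-sparse $\bx$ is the unique solution of Eq.~\eqref{E:LP}, then $r\ge c\Psi(n,\ell,k)$ for an absolute constant $c$.
\end{lemma}
\emph{Proof}: see Appendix.

\section{Results for Random Networks}\label{S:random}

\subsection{Networks with Random Topology}

Let $G$ be a uniformly random $D$-regular network on $N$ nodes, so that $n=DN/2$. Such topologies have been proposed for data centers \cite{jellyfish}. For each pair of nodes, one path with the fewest links is fixed as the route. Ties may be broken by any rule depending on $G$. Each node then becomes a boundary node independently with probability $\mu=m/N$. Put
\begin{equation}
m_*=\frac{\sqrt N\,\log N}{\sqrt{\log\log N}},\qquad L=\log\frac{m^2}{N}.
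\end{equation}

\begin{theorem}\label{T:main}
For every $D\ge4$ there are $c,C>0$ such that the following statements hold w.h.p.
\begin{itemize}
\item[(a)] If $m\le cm_*$, then some link lies on no route between boundary nodes. In particular, the network is not 1-identifiable.
\item[(b)] If $Cm_*\le m\le N$, then the routes between boundary nodes determine every $\bx\in\mathbb R^n$. Moreover, for all $1\le k\le n$:
\begin{itemize}
\item some set of at most $C\Psi(n,L,k)$ of these routes is $k$-stable, and so satisfies Eq.~\eqref{E:error};
\item every set of these routes from which the LP recovers all $k$-sparse vectors has at least $c\Psi(n,L,k)$ members.
\end{itemize}
\end{itemize}
\end{theorem}
\emph{Proof}: see Appendix.

Sparsity therefore saves at most a constant factor in boundary nodes, but it does save probes. The optimal number of probes is $\Theta(n/L)$ when $k\le n/L^{1+\delta}$ for a fixed $\delta>0$, and $\Theta(k\log(en/k))$ when $k\ge n/L$. It is $o(n)$ whenever $k=o(n)$. The parameter $L$ is the useful length of a route, the rest being spent on links close to the boundary. It grows from order $\log\log N$ at the threshold to order $\log N$ when $m\ge N^{1/2+\delta}$.

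The hypothesis $D\ge4$ is necessary. For $m=o(N)$, a random cubic network contains a triangle of interior nodes with probability bounded away from zero. No shortest path uses two sides of a triangle. At a corner, the column of the outside link is then the sum of the columns of the two sides.

\subsection{Relaxing the Regularity Condition}

With more boundary nodes, though still sublinearly many, the same probe count holds for a deterministic class of irregular networks.

\begin{theorem}\label{T:irregular}
For every $\Delta\ge4$ and $A\ge2$ there are $\gamma,c,C>0$ with the following property. Let $G$ be any $A$-thin network with degrees in $[4,\Delta]$ and diameter at most $A\log N$, with any shortest-path routing. If $N^{1-\gamma}\le m\le N$, then w.h.p. over the boundary nodes the conclusions of Theorem~\ref{T:main}(b) hold with $L=\log N$.
\end{theorem}
\emph{Proof}: see Appendix.

A uniformly random network with any prescribed degrees in $[4,\Delta]$ meets these hypotheses w.h.p. Thinness follows from the calculation for (P1) in the Appendix. The diameter is logarithmic because such a network has edge expansion bounded below \cite{bkw}.

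\section{Conclusion}\label{S:concl}

Routing matrices of bounded-degree networks with interior nodes fail the expander criterion for all but small $k$. We have shown that $l_1$ minimization succeeds on shortest-path probes regardless, and have found the order of the number of random boundary nodes and of probes that it needs in random regular networks. The results are asymptotic, and our constants are large. We have not treated measurement noise, weighted routing, or power-law topologies with unbounded degrees such as those simulated in \cite{firooz}. It also remains open whether a deliberate placement of boundary nodes can beat $m_*$. For identifying all delays the gain is at most logarithmic, since $\binom m2\ge n$ is necessary.

\begin{thebibliography}{99}
\bibitem{vardi} Y. Vardi, ``Network tomography: Estimating source-destination traffic intensities from link data,'' \emph{J. Amer. Statist. Assoc.}, vol. 91, 1996.
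\bibitem{ma} L. Ma, T. He, K. K. Leung, A. Swami, and D. Towsley, ``Identifiability of link metrics based on end-to-end path measurements,'' in \emph{Proc. ACM IMC}, 2013.
\bibitem{xu} W. Xu, E. Mallada, and A. Tang, ``Compressive sensing over graphs,'' arXiv:1008.0919.
\bibitem{frantic} S. Cai, M. Bakshi, S. Jaggi, and M. Chen, ``FRANTIC: A fast reference-based algorithm for network tomography via compressive sensing,'' arXiv:1312.0825.
\bibitem{firooz} M. H. Firooz and S. Roy, ``Link delay estimation via expander graphs,'' arXiv:1106.0941.
\bibitem{berinde} R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, ``Combining geometry and combinatorics: A unified approach to sparse signal recovery,'' arXiv:0804.4666.
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{wang} M. Wang, W. Xu, E. Mallada, and A. Tang, ``Sparse recovery with graph constraints,'' arXiv:1207.2829.
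\bibitem{cheraghchi} M. Cheraghchi, A. Karbasi, S. Mohajer, and V. Saligrama, ``Graph-constrained group testing,'' arXiv:1001.1445.
\bibitem{spang} B. Spang and M. Wootters, ``Unconstraining graph-constrained group testing,'' arXiv:1809.03589.
\bibitem{bartolini} N. Bartolini, T. He, V. Arrigoni, A. Massini, and H. Khamfroush, ``On fundamental bounds of failure identifiability by Boolean network tomography,'' arXiv:1903.10636.
\bibitem{anand} A. Anandkumar, A. Hassidim, and J. Kelner, ``Topology discovery of sparse random graphs with few participants,'' arXiv:1102.5063.
\bibitem{buneman} P. Buneman, ``A note on the metric properties of trees,'' \emph{J. Combin. Theory Ser. B}, vol. 17, 1974.
\bibitem{jellyfish} A. Singla, C.-Y. Hong, L. Popa, and P. B. Godfrey, ``Jellyfish: Networking data centers randomly,'' in \emph{Proc. USENIX NSDI}, 2012.
\bibitem{bkw} I. Benjamini, G. Kozma, and N. Wormald, ``The mixing time of the giant component of a random graph,'' \emph{Random Structures Algorithms}, vol. 45, 2014.
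\bibitem{hlw} S. Hoory, N. Linial, and A. Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol. 43, 2006.
\bibitem{gandikota} V. Gandikota, E. Grigorescu, S. Jaggi, and S. Zhou, ``Nearly optimal sparse group testing,'' arXiv:1708.03429.
\bibitem{wormald} N. C. Wormald, ``Models of random regular graphs,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1999.
\bibitem{bdlv} B. Bollob\'as and W. Fernandez de la Vega, ``The diameter of random regular graphs,'' \emph{Combinatorica}, vol. 2, 1982.
\bibitem{ls} E. Lubetzky and A. Sly, ``Cutoff phenomena for random walks on random regular graphs,'' \emph{Duke Math. J.}, vol. 153, 2010.
\end{thebibliography}

\appendices
\section{Proofs of Theorems}

Proofs of results from the main text end with $\blacksquare$, and proofs of auxiliary lemmas end with $\square$.

\medskip
Proof of \emph{Theorem} \ref{T:criterion}: we may assume that $S$ indexes the $k$ largest values $|w_e|$. Let $z(u)$ be the largest $|w_e|$ over the links at $u$, so that $\sum_uz(u)\le2\|\bw\|_1$. Let $U$ be the set of ends of the links in $S$. Then $|U|\le2k$, and we can order the nodes by nonincreasing $z$ with $U$ first.

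The \emph{center} of a state $\omega=(v_0,\dots,v_h)$ is $v_{2b}$. Let $\sigma(\omega)$ be the sum of $\bw$ along $\omega$, and $\sigma'(\omega)$ the sum along its first $h-1$ links. Put
\[
\xi(\omega)=\min\big\{z(v_{2b}),\ \max(|\sigma(\omega)|,|\sigma'(\omega)|)\big\},
\]
and let $\Xi$ be the sum of $\xi$ over the states centered in $U$. We bound $\Xi$ from both sides.

Let $e=uv\in S$. Fix two other links at $u$ and two at $v$, and continue each independently and uniformly to a walk $a_i$ of length $2b$. Then $a_1ea_3$ and $a_2ea_4$ are states. So are $a_1a_2$ and $a_3a_4$ after we append one uniformly random step. All four are centered at $u$ or $v$, and each equals any given state with probability at most $q^{3-h}$. By Eq.~\eqref{E:four} and $z(u),z(v)\ge|w_e|$, one of them has $\xi\ge|w_e|/2$. Taking expectations and summing over $e\in S$ gives
\begin{equation}\label{E:xilow}
\|\bw_S\|_1\le8Dq^{3-h}\,\Xi .
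\end{equation}

Next let $Q\in\mathcal Q$ meet $U$. Its \emph{leader} is its earliest node in our order, which lies in $U$. Call a node of $Q$ \emph{remote} if it is more than $b$ steps from the leader, and let $z(Q)$ be the sum of $z$ over the remote nodes. The states on $Q$ have distinct centers. Those with a remote center therefore have total $\xi$ at most $z(Q)$. There are at most $2b+1$ others. For such a state, each link of $Q$ outside its first $h-1$ links has an outer end at least $2b+1$ steps from the center. These ends are distinct and remote. Since $\bw$ sums to zero along $Q$, both $|\sigma|$ and $|\sigma'|$ are at most $z(Q)$.

A state with all its links in $E_1$ has $\xi=0$. Hence
\begin{equation}\label{E:xiup}
d\,\Xi\le(2b+2)\sum_u\nu(u)z(u),
\end{equation}
where $\nu(u)$ counts the paths that meet $U$ and on which $u$ is remote.

We finish with a sorting argument of the kind used in \cite{berinde}. Let $\theta=\eta dq^h$. If $X$ contains $U$, or is an initial segment of the order, then $X$ contains the leader of every path counted in $\sum_{u\in X}\nu(u)$. This sum is then at most $\ret(X)$. So the first $i$ nodes have total $\nu$ at most $\theta i$ when $i\le4k$. When $i>4k$, split them into $\lceil i/(2k)\rceil$ blocks of size at most $2k$ and add $U$ to each block. The total is at most $4k\theta\lceil i/(2k)\rceil\le3\theta i$. Summation by parts now yields
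\[
\sum_u\nu(u)z(u)\le3\theta\sum_uz(u)\le6\theta\|\bw\|_1 .
\]
Together with Eqs.~\eqref{E:xilow} and \eqref{E:xiup}, this is the claim. \hfill$\blacksquare$

\medskip
Proof of \emph{Theorem} \ref{T:design}: we first show that walks disperse from small sets. Let $\bA_t(u,v)$ be the number of walks of length $t$ from $u$ to $v$.

\begin{lemma}\label{L:mix}
There are $C_0$ and $\lambda<1$, depending only on $D$, and numbers $\alpha_t>0$, depending only on $D,A,t$, such that $\|\bA_t\bff\|_2\le C_0(\lambda q)^t\|\bff\|_2$ whenever $\bff$ has at most $\alpha_tN$ nonzero entries.
\end{lemma}

\emph{Proof}: let $U$ be the set of nodes within distance $t$ of the support of $\bff$. If $\alpha_t$ is small, thinness shows that each $X\subset U$ spans at most $5|X|/4$ links, so at least $|X|/2$ links leave $X$. We use Cheeger's argument \cite{hlw}. Let $\mathbf g\ge0$ be a unit vector supported on $U$, and let $a=\langle\mathbf g,\bA_1\mathbf g\rangle$. Integrating over level sets and applying Cauchy--Schwarz,
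\[
\tfrac12\le\sum_{uv\in E}|g_u^2-g_v^2|\le\sqrt{(D-a)(D+a)} .
\]
The adjacency matrix $\mathbf B$ of the subgraph induced by $U$ thus has norm at most $D'=\sqrt{D^2-1/4}$.

We have $\bA_t=p_t(\bA_1)$, where $p_1(y)=y$, $p_2(y)=y^2-D$, and $p_{t+1}=yp_t-qp_{t-1}$ for $t\ge2$. By the choice of $U$, $\bA_t\bff=p_t(\mathbf B)\bff$. For $|y|\le D'$, the roots of $\zeta^2-y\zeta+q$ have modulus at most a constant smaller than $q$. Hence $|p_t(y)|\le C_0(\lambda q)^t$ on this interval. \hfill$\square$

\smallskip
\textbf{Step 1: construction.} We will choose a constant $b$ in Step 2, further constants in Step 3, and last a large constant $M$. Put $K=4k$ and $\ell_1=\min(\ell,\lfloor N/(MK)\rfloor)$. From Eq.~\eqref{E:psi},
\begin{equation}\label{E:psilow}
\Psi(n,\ell,k)\ge\max\{n/\ell,\ k\log(en/k)\}.
\end{equation}
If $\ell_1<2h$, then $\Psi\ge cn$, and we measure every link singly. Otherwise we will use $O(dN/\ell_1)$ paths, where
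\begin{equation}\label{E:d}
d=\left\lceil\frac3\gamma\cdot\frac{\log(eN/K)}{\log(N/(K\ell_1))}\right\rceil
\end{equation}
and $\gamma$ is a constant. This number of paths is $O(\Psi(n,\ell,k))$. That is immediate if $\ell_1=\ell$. If $\ell_1<\ell$, then $N/\ell_1=O(k)$ and Eq.~\eqref{E:psilow} applies. The hypothesis on $\mathcal A$ also holds for $\ell_1$. From now on we write $\ell$ for $\ell_1$, so that $\ell\ge2h$ and $K\ell\le N/M$.

Let $\Omega$ be the set of states, of size $NDq^{h-1}$. Call a walk of length $h-1$ a \emph{switch}. Each switch is the suffix of $q$ states and the prefix of $q$ states. Choose a uniformly random bijection from the former to the latter, independently at each switch. The result is a permutation $\pi$ of $\Omega$, which we call a \emph{layer}. Each cycle of $\pi$ traces a closed walk in $G$, called a \emph{track}. Every state occurs at exactly one position on the tracks.

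Let $\ell'=\ell-h+1>\ell/2$. On each track, start a \emph{window}, a subwalk of length $\ell$, at the positions $0,\ell',2\ell',\dots$ that are smaller than the length of the track. Every state lies in a window. Put the windows that belong to $\mathcal A$ into $\mathcal Q$, and put the links of the other windows into $E_1$. Do this for $d$ independent layers. The first condition of Definition~\ref{D:pe} then holds.

A window in $\mathcal A$ is a path, so its track is longer than $\ell$. Each layer therefore contributes at most $4|\Omega|/\ell$ paths to $\mathcal Q$, and each position lies in at most three of them. A path of length $\ell$ uses distinct switches, so it occurs on a track with probability $q^{h-\ell}$. There are $|\Omega|q^{\ell-h}$ walks of length $\ell$. Hence the expected number of positions at which a window would fall outside $\mathcal A$ is at most $|\Omega|/\ell^2$. It follows that $\mathbb E(|\mathcal Q|+|E_1|)\le5d|\Omega|/\ell$. With probability at least $1/2$, we use at most $10d|\Omega|/\ell$ paths.

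\smallskip
\textbf{Step 2: short returns.} Fix $X\subset V$ with $1\le|X|\le K$, and put
\[
T=\left\lfloor\frac{\log(N/|X|)}{24AD}\right\rfloor .
\]
By taking $M$ large we make $T$ larger than any given constant, and in particular $T\ge b$.

Let $H$ be the union of all paths in $G$ of length between $1$ and $2T$ with both ends in $X$, and let $v$ be its number of nodes. Let $Y_0$ consist of the nodes of $H$ that lie in $X$ or have degree at least three in $H$. Every node of $H$ is reached from $Y_0$ in at most $2T$ steps through nodes of degree two, so $v\le3DT|Y_0|$. Also $v\le|X|D^{2T+1}\le\sqrt{N|X|}$. If $H$ is nonempty, then $\log(N/v)\ge12ADT$, and by thinness the excess of $H$ is at most $|Y_0|/4$. In a graph without isolated nodes,
\begin{equation}\label{E:branch}
\#\{\text{degree}\ge3\}\le\#\{\text{degree }1\}+2\cdot\text{excess}.
\end{equation}
All nodes of degree one in $H$ lie in $X$. Thus $|Y_0|\le2|X|+|Y_0|/2$, that is, $|Y_0|\le4|X|$.

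Let $Y$ be the set of nodes that occur at step $b$ of one of the paths forming $H$. Each is reached from $Y_0$ in at most $b$ steps through nodes of degree two, so $|Y|\le4(1+Db)|X|$.

Consider a pair $(u,Q)$ counted by $\ret(X)$ for which a node of $X$ lies between $b+1$ and $b+T$ steps from $u$. The first $b$ steps in that direction form a walk from $X$ to $Y$. A walk of length $b$ occurs $q^{h-b}$ times in each layer, and so does its reverse. By Lemma~\ref{L:mix}, the number of these pairs is at most
\[
6dq^{h-b}\langle\one_Y,\bA_b\one_X\rangle\le C_1\lambda^b\sqrt b\;dq^h|X|,
\]
where $C_1$ depends only on $D$.

A \emph{gap} is a sequence of states $\omega_0,\dots,\omega_t$ in one layer such that $T<t\le\ell$, $\omega_i=\pi\omega_{i-1}$, the last nodes $u_0,\dots,u_t$ of these states are distinct, and exactly $u_0$ and $u_t$ among them lie in $X$. Let $Z$ be the number of gaps in all layers. For each remaining pair $(u,Q)$, the position of $u$ is at most $b$ steps before the start of a gap or at most $b$ steps after its end. There are at most $6(b+1)Z$ such pairs. So if
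\begin{equation}\label{E:Z}
Z<2d|X|,
\end{equation}
then $\ret(X)\le\eta dq^h|X|$ with $\eta=C_1\lambda^b\sqrt b+12(b+1)q^{-h}$. We now fix $b$ so large that $96Dq^3(b+1)\eta\le1/6$. By Theorem~\ref{T:criterion}, it remains to prove that Eq.~\eqref{E:Z} holds for all $X$ with probability greater than $1/2$.

\smallskip
\textbf{Step 3: one gap in a conditioned layer.} Let $\bP$ be the doubly stochastic matrix on $\Omega$ that moves a state to each of its $q$ successors with probability $1/q$. For any $t_0\ge1$, $\bP^{h+t_0}(\omega,\omega')$ is at most $q^{-h-t_0}$ times the number of walks of length $t_0$ from the end of $\omega$ to the start of $\omega'$. Exactly $Dq^{h-1}$ states start at each node, and as many end there. Put $\alpha=\alpha_{t_0}/(Dq^{h-1})$. For a row vector $\bff\ge0$ supported on at most $\alpha|\Omega|$ states, Lemma~\ref{L:mix} and Cauchy--Schwarz give
\begin{equation}\label{E:contract}
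\|\bff\bP^{h+t_0}\|_2\le\tfrac DqC_0\lambda^{t_0}\|\bff\|_2\le\tfrac12\|\bff\|_2,
\end{equation}
where we fix $t_0$ so that the last inequality holds. Put $\beta=h+t_0$, and define $\delta>0$ by $q^\delta=2^{1/(2\beta)}$. Let $\Gamma$ be the set of states that end in $X$.

Condition one layer on any consistent set of values $\pi\omega=\omega'$, and call the switches involved \emph{used}. We claim that the conditional expected number of gaps of length $t$ with at most $\delta t$ steps through used switches is at most $\psi_t|\Gamma|$, where
\begin{equation}\label{E:pt}
\psi_t=2^{1-t/(2\beta)}+\frac{|X|}{\alpha N}.
\end{equation}

Let $\tilde\bP$ be the conditional expectation of the permutation matrix of $\pi$. It is doubly stochastic, agrees with $\bP$ at unused switches, and is at most $q\bP$ entrywise. The switches remain independent, and a gap passes through distinct switches. So the probability of a prospective gap is its \emph{weight} $\prod_i\tilde\bP(\omega_{i-1},\omega_i)$. It suffices to bound the total weight of all trajectories of length $t$ from $\Gamma$ to $\Gamma$ with at most $\delta t$ steps through used switches.

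Let $\bff_i=\one_\Gamma\tilde\bP^i$, $\tau=|X|/(\alpha N)$, and $B_i=\{\omega:f_i(\omega)>\tau\}$. The entries of $\bff_i$ sum to $|\Gamma|$, so $|B_i|\le\alpha|\Omega|$. Consider the trajectories from $\Gamma$ with $\omega_{i'}\notin B_{i'}$ for some $i'\le i$. Their total weight at any one state at time $i$ is at most $\tau$. Outside $B_i$ this holds by definition. Inside $B_i$ it follows by induction on $i$, because the columns of $\tilde\bP$ sum to one. These trajectories contribute at most $\tau|\Gamma|$.

The other trajectories stay in $B_i$ at every time $i$. Replacing $\tilde\bP$ by $\bP$ costs a factor of at most $q^{\delta t}$. Under $\bP$ the $l_2$ norm never grows, and by Eq.~\eqref{E:contract} it halves in every $\beta$ steps. These trajectories contribute at most $q^{\delta t}2^{-\lfloor t/\beta\rfloor}|\Gamma|$. This proves the claim.

\smallskip
\textbf{Step 4: gaps share few switches.} Take any nonempty set of gaps in one layer, of total length $\Sigma$. It has at most $\Sigma/T$ members. The union $H'$ of their paths $u_0\cdots u_t$ has $v'$ nodes, where
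\[
v'\le2\Sigma\le2|\Gamma|\ell\le2Dq^{h-1}N/M .
\]
Distinct gaps never take a step from the same state. So two gaps that share a switch leave it along different links, both different from the last link of the switch. A shared step that is not the first step of its gap therefore leaves a node of degree at least three in $H'$. At most $Dq^{h-1}$ steps leave any node. By Eq.~\eqref{E:branch} and thinness, the number of shared steps is at most
\begin{equation}\label{E:shared}
\frac\Sigma T+Dq^{h-1}\Big(\frac{2\Sigma}T+\frac{4A\Sigma}{\log(N/v')}\Big)\le\frac{\delta\Sigma}8,
\end{equation}
provided that $M$ is large.

Call a gap of length $t$ \emph{free} if at most $\delta t$ of its steps share a switch with other gaps of the same layer and of length at most $t$. Let $\Sigma_i$ be the total length of the gaps of length at most $2^i$ in a layer. By Eq.~\eqref{E:shared}, at most $\Sigma_i/2^{i+2}$ gaps with length in $(2^{i-1},2^i]$ fail to be free. Each gap contributes at most $1/2$ to $\sum_i\Sigma_i/2^{i+2}$. Hence, in every outcome, at least half of the gaps are free.

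\smallskip
\textbf{Step 5: the union bound.} Put $J=d|X|$. If $Z\ge2J$, there are $J$ free gaps. The \emph{type} of a gap is its length together with its layer. Order the types by length, breaking ties by layer. Suppose that $J_y$ of our free gaps have type $y$, whose length is $t(y)$. They can be listed in order of type in $\prod_yJ_y!$ ways. In each list, a gap of length $t$ has at most $\delta t$ steps through switches of earlier gaps in its layer.

Applying Step 3 to each entry in turn, the expected number of lists of gaps with these types and this last property is at most $\prod_y(\psi_{t(y)}|\Gamma|)^{J_y}$. Markov's inequality and the multinomial theorem give
\[
\Pr(Z\ge2J)\le\frac{\big(d|\Gamma|\sum_t\psi_t\big)^J}{J!}\le\Big(eDq^{h-1}\sum_t\psi_t\Big)^J,
\]
where the sums are over $T<t\le\ell$. By Eq.~\eqref{E:pt} and the definition of $T$, we have $\sum_t\psi_t\le C(\ell|X|/N)^{2\gamma}$, with constants $C$ and $0<\gamma\le1/2$ that do not depend on $M$. Since $\ell|X|/N\le1/M$, for large $M$ we obtain
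\[
\Pr(Z\ge2J)\le\Big(\frac{\ell|X|}N\Big)^{\gamma d|X|}\le\Big(\frac{eN}{|X|}\Big)^{-3|X|}.
\]
The last step uses Eq.~\eqref{E:d} and the fact that $\log(eN/i)/\log(N/(i\ell))$ increases with $i$ for $i\le K$. There are at most $(eN/i)^i$ sets of size $i$. So Eq.~\eqref{E:Z} fails for some $X$ with probability at most $\sum_{i\ge1}e^{-2i}<1/6$. \hfill$\blacksquare$

\medskip
Proof of \emph{Lemma} \ref{L:lower}: suppose first that $k\ell\ge n/8$. Then $\Psi\le4k\log(en/k)$. By \cite[Theorem 10.11]{FR}, a matrix for which the LP recovers all $2s$-sparse vectors has $r\ge s\log(n/(4s))/\log9$. Combined with the trivial bound $r\ge k$, this gives $r\ge ck\log(en/k)$ for $k\ge2$. For $k=1$ the binary columns are distinct and nonzero, so $r\ge\log_2(n+1)$.

Now let $k\ell<n/8$. We use an entropy bound, as is done for group testing with tests of limited size \cite{gandikota}. Let $\bx$ be the indicator of a uniformly random $k$-subset of $E_0$. It is determined by $\mathbf y$, and its entropy is at least $k\log(n/(2k))\ge ck\log(en/k)$. Each $y_i$ is a nonnegative integer with mean at most $a=2k\ell/n\le1/4$. The geometric law maximizes entropy for a given mean, so the entropy of $y_i$ is at most
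\[
\log(1+a)+a\log(1+1/a)\le2a\log\big(1+n/(k\ell)\big).
\]
Subadditivity of entropy gives $r\ge c\Psi$. \hfill$\blacksquare$

\medskip
Proof of \emph{Theorem} \ref{T:main}: we use the configuration model, in which each node has $D$ labeled half-links and all half-links are paired uniformly at random. The result is simple with probability bounded away from zero, and is then uniform \cite{wormald}. Properties of the graph and boundary that hold w.h.p. in this model thus hold w.h.p. for $G$. Pairs can be exposed one at a time in any adaptive order. While $o(N)$ pairs are exposed, a new link lands in a given set $X$ of nodes with probability at most $2|X|/N$. A walk is specified, before the pairing is known, by its first node and its sequence of choices of half-links.

Put $g=\lfloor\frac1{40}\log_qN\rfloor$. Three standard properties hold w.h.p.

(P1) \emph{$G$ is $A$-thin for some $A=A(D)$.} For $v\le N/A$, the expected number of $v$-sets that span at least $v+i$ links is at most $(eN/v)^v(eDv/N)^{v+i}$. Let $i$ be the least integer above $Av/\log(N/v)$, and let $A\ge(eD)^2$. The bound is then at most $(e^2D)^ve^{-Av/4}(v/N)^{1/4}$, and its sum over $v$ is $o(1)$.

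(P2) \emph{The diameter is at most $\log_q(N\log N)+C$} \cite{bdlv}.

(P3) \emph{Every ball of radius $5g$ contains at most one cycle} (cf. \cite{ls}). Exploring such a ball exposes $O(N^{1/8})$ links, each of which lands on a node already seen with probability $O(N^{-7/8})$. So a given ball contains a cycle with probability $O(N^{-3/4})$, and two cycles with probability $O(N^{-3/2})$.

\smallskip
\textbf{Reaching the boundary.} Call a walk $Q$ \emph{resolved} if there are $a_1,\dots,a_4$ ending at boundary nodes such that each of the four walks on the right of Eq.~\eqref{E:four} is the unique shortest path between its ends. A resolved walk is a path. It is a linear combination of four routes, however ties are broken.

Let $Q$ be a walk of length $1\le t\le g$. A \emph{frame} for $Q$ consists of four walks of length two, the \emph{stems}, two from each end of $Q$. At each end, the two stems and $Q$ use three different half-links. The \emph{core} consists of $Q$ and all continuations of the stems to length $g$. The frame is \emph{proper} if these walks have no coincidences beyond their common initial parts, so that the core is a tree, and every path in this tree is the unique shortest path in $G$ between its ends. A competing path would lie within distance $5g$ of the start of $Q$. So every frame is proper if that ball has no cycle.

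\begin{lemma}\label{L:frame}
In a simple network with minimum degree at least four that satisfies (P3), every link has a proper frame.
\end{lemma}

\emph{Proof}: let $e=uv$, and suppose that the ball around an end of $e$ contains a cycle $O$. Every link of the ball outside $O$ is a bridge of the ball. Orient it away from $O$. A walk that takes a link in this direction continues away from $O$ as long as it stays in the ball.

If $e$ lies on $O$, each of $u,v$ has two links directed away from $O$, and we start the stems with them. Otherwise, say that $u$ is the end closer to $O$. The same choice is possible at $v$, and also at $u$ unless $u$ lies on $O$. In that case one stem at $u$ starts away from $O$, and the other takes one link of $O$ and then leaves it.

The core contains at most one link of $O$, so it is a tree. Two distinct paths in the ball with the same ends differ by using complementary arcs of $O$. The path in the core uses one link of $O$, and the other uses at least two. \hfill$\square$

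\smallskip
Let $\varepsilon=\varepsilon(D)>0$ be small, and let $j$ be the largest integer with
\begin{equation}\label{E:j}
q^{2j+t}\le\varepsilon N\log\log N .
\end{equation}
Walks of length $2j+t$ are slightly longer than the typical distance, so few of them are shortest paths. The next lemma shows that enough of them are. This is the source of the factor $\sqrt{\log\log N}$ in $m_*$.

\begin{lemma}\label{L:resolve}
Specify a walk $Q$ of length $t\le g$ and a frame for it. Let $s$ be an integer with $(\log N)^{1/3}\le s\le\log^2N$ and $\mu q^{j-2}\ge32s$. For large $N$, the probability that the frame is proper but $Q$ is not resolved is at most $e^{-s/20}$.
\end{lemma}

\emph{Proof}: expose the core. We may assume that it has no coincidences. Let $W$ be its set of nodes. An \emph{arm} is a continuation of a stem to length $j$. Its \emph{gate} is the half-link by which it leaves a leaf of the core, and its \emph{tail} consists of its last $j-g$ nodes. Put $\rho=j+g+t$.

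Call an arm \emph{clean} if its tail consists of distinct nodes outside $W$ and the following holds. Every path of length at most $\rho$ from the end of the arm to $W$, with no inner node in $W$, enters through the gate, and it is longer than $j-g$ unless it follows the arm. Call two clean arms \emph{apart} if their ends are at distance more than $2j+t$ in $G-W$.

Suppose that the frame is proper, and take two clean arms from different stems that are apart. A path of length at most $2j+t$ between their ends must meet $W$. Its part up to the first visit to $W$ and its part after the last visit both have length at least $j-g$. Hence both have length at most $\rho$ and use the gates. The middle part joins two leaves of the core. So the path along the two arms and through the core is the unique shortest one. It therefore suffices to find four clean arms, one from each stem, that are pairwise apart and end at boundary nodes.

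\emph{Marks.} Mark each arm, viewed as a sequence of choices, with probability $\mu$, independently of the other arms and of the pairing. Given the graph, let a node that is the end of exactly one arm be a boundary node if and only if that arm is marked. Use fresh coins for all other nodes. This gives the boundary its correct law. A clean arm shares its end with no other arm, so a marked clean arm ends at a boundary node.

Call a gate marked if some arm through it is marked. For each stem, the number of marked gates is binomial with mean at least $\frac12\min(q^{g-1},\mu q^{j-2})\ge16s$. Except with probability $4e^{-2s}$, every stem has at least $8s$ marked gates. Condition on such marks.

\emph{Trials.} We perform at most $4s$ trials. A trial chooses a marked arm $a$ whose gate is still unpaired, and exposes the arm. It then runs a breadth-first search in $G-W$ from the end of $a$, pairing all unpaired half-links at nodes of depth less than $\rho$. Let $X_a$ be the set of nodes outside $W$ that the trial reaches, including the tail.

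Nodes and links seen before the trial, including the core, are \emph{old}. An old node is \emph{dangerous} if at most $\kappa=\lceil\frac1{10}\log_qN\rceil$ old links lead from it to $W$, or to a node lying in two of the earlier sets $X_{a'}$. We abandon the trial as soon as one of the following happens:
\begin{enumerate}
\item while the arm is exposed, a link lands on a node already seen;
\item a new link from depth less than $\rho-\kappa$ lands on an old node;
\item a new link of the search lands on the tail or on a dangerous node;
\item more than $N^{0.1}$ new links have landed on old nodes.
\end{enumerate}
Otherwise the trial is \emph{complete}. Nodes of $W$ are dangerous, so a trial pairs at most two gates, and the marked gates never run out.

Let $u$ be an old node reached before abandonment. The last new link on the search path to $u$ landed on an old node, which we call the \emph{entry} of $u$. By rule 2, the rest of that path consists of fewer than $\kappa$ old links. By rule 4, each $X_a$ therefore contains $O(N^{0.2})$ old nodes. At most $N^{0.21}$ nodes ever lie in two sets $X_a$, and $O(N^{0.31})$ nodes are dangerous.

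Since $q^\rho\le N^{1/2+3/80+o(1)}$, all trials together expose at most $N^{0.54}$ links. Given the past, the four rules are triggered with probabilities at most $O(N^{-0.46}\log N)$, $O(N^{-0.02})$, $O(N^{-0.15})$ and $O(N^{-0.02})$, the last by Markov's inequality. So each trial is complete with conditional probability $1-o(1)$.

The arm of a complete trial is clean. Apart from the gate, no link joins $W$ to a node $u$ of depth less than $\rho$. Indeed, a new link would violate rule 3, and an old link would make the entry of $u$ dangerous. Also, a link outside the arm that joins a tail node to a node of smaller depth would have been exposed from the latter, violating rule 3. Thus the arm is the only shortest path in $G-W$ from its end to each tail node.

Let $a'$ be the arm of an earlier complete trial. Say that the current trial \emph{hits} $a'$ if a new link from depth less than $j-g$ lands in $X_{a'}$ without causing abandonment. By rule 3, one link hits at most one arm. If the trial is complete and does not hit $a'$, then $a$ and $a'$ are apart. To see this, note that $(j-g)+\rho=2j+t$, so otherwise some $u\in X_{a'}$ has depth at most $j-g$. The entry of $u$ is not dangerous, so no node on the old path from the entry to $u$ lies in two earlier sets. Each old link of $G-W$ has both ends in one of those sets. Hence the entry lies in $X_{a'}$, which is a hit.

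\emph{Rounds.} An \emph{$i$-team} consists of arms of complete trials, one from each of the first $i$ stems, that are pairwise apart. Put $s_0=\lceil\sqrt s\,\rceil$. In round $i=1,\dots,4$ we perform up to $s$ trials on stem $i$, and stop once we have $(5-i)s_0$ disjoint $i$-teams. In round 1, each complete trial gives a team. In later rounds, a complete trial is added to an unextended $(i-1)$-team none of whose members it has hit, if there is one.

During such a trial, let $Y$ be the number of unextended teams not yet hit. Initially $Y\ge s_0$. At most $Cq^{j-g}$ links are exposed from depth less than $j-g$. Each lowers $Y$ by at most one, and does so with conditional probability at most $CYq^\rho/N$. The harmonic number $\sum_{y\le Y}1/y$ therefore has expected total decrease at most
\[
Cq^{j-g+\rho}/N\le C\varepsilon\log\log N .
\]
Its initial value is at least $\log s_0\ge\frac16\log\log N$. So $Y$ reaches zero with probability at most $6C\varepsilon$, and we fix $\varepsilon$ to make this at most $1/4$.

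Every trial thus produces a new team with conditional probability at least $1/2$. Since $4s_0\le s/4$, the Chernoff bound shows that a round fails with probability at most $e^{-s/16}$. If the frame is proper, a 4-team resolves $Q$. Finally, $4e^{-2s}+4e^{-s/16}\le e^{-s/20}$ for large $N$. \hfill$\square$

\smallskip
\textbf{Part (b), upper bound.} By Eq.~\eqref{E:j},
\begin{equation}\label{E:supply}
\mu q^{j-2}\ge c\,\frac m{\sqrt N}\,\sqrt{\log\log N}\;q^{-t/2}.
\end{equation}
For $t=1$ and $m\ge Cm_*$ with $C$ large, Lemma~\ref{L:resolve} applies with $s=\lceil40\log N\rceil$. There are $O(N)$ frames of single links, and each fails with probability at most $N^{-2}$. With Lemma~\ref{L:frame}, this shows that w.h.p. every link is resolved. Hence the routes determine $\bx$.

Let $\ell=\lfloor\min(g,\log_q(m/\sqrt N))\rfloor$, so that $cL\le\ell\le L$. For $t\le\ell$, the right side of Eq.~\eqref{E:supply} is at least $c(m/\sqrt N)^{1/2}\ge(\log N)^{0.4}$. So Lemma~\ref{L:resolve} applies with $s=\lceil(\log N)^{1/3}\rceil$. A specified frame is improper with probability $O(N^{-3/4})$. A specified walk of length $t$ is therefore unresolved with probability $o(\ell^{-3})$. By Markov's inequality, w.h.p. the unresolved fraction is at most $\ell^{-2}$ for every $t\le\ell$.

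By (P1), Theorem~\ref{T:design} applies for every $k$, with $\mathcal A$ the set of resolved walks. Replace each chosen path by its four routes. This can only shrink the null space, so we obtain a $k$-stable set of at most $C\Psi(n,\ell,k)$ routes. The function $\ell\mapsto\ell\log(1+n/(k\ell))$ is positive, increasing and concave on $(0,\infty)$. Changing $\ell$ by a constant factor thus changes $\Psi$ by at most that factor, and we may replace $\ell$ by $L$.

\smallskip
\textbf{Part (b), lower bound.} W.h.p. there are at most $2m$ boundary nodes. Let $i=\max(0,\lfloor\log_q(N/(8m))\rfloor)$. Let $E_0$ consist of the links with no end at distance less than $i$ from a boundary node. At most $2mD(q^i-1)\le n/2$ links are excluded, among them the first $i$ and last $i$ links of every route. By (P2), the number of links that a route has in $E_0$ is at most
\[
\log_q(m^2/N)+\log_q\log N+C\le CL,
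\]
because $m^2/N\ge\log N$. Lemma~\ref{L:lower} gives the bound.

\smallskip
\textbf{Part (a).} Let $t$ be the least even integer with $q^{t-2}\ge12DN\log\log N$. Call two nodes \emph{far} if their distance exceeds $t$. We first show that few pairs are far.

Grow disjoint breadth-first trees from two given nodes, level by level, to depth $i=t/2-1$. Discard any link that lands on a node already seen. This exposes $N^{1/2+o(1)}$ links, and the expected number discarded is $N^{o(1)}$. With probability $1-O(N^{-1/20})$, at most $N^{1/10}$ links are discarded, and none from depth at most $\frac15\log_qN$. Each discarded link then removes only a fraction $O(N^{-1/5})$ of the last level. So both trees have at least $q^i$ unpaired half-links at depth $i$. The probability that no link joins these two sets is at most
\[
\Big(1-\frac{q^i}{DN}\Big)^{q^i/2}\le(\log N)^{-6}.
\]
By Markov's inequality, w.h.p. there are at most $N^2/\log^5N$ far pairs.

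Fix a graph with this property and (P2), and fix its routes. Every route has length $O(\log N)$. So there is a set $E'$ of at least $n/2$ links, each of which lies on the routes of at most $CN/\log^4N$ far pairs.

Call $e\in E'$ \emph{secluded} if there is no boundary node within distance $t/2$ of an end of $e$, and let $I$ be the number of secluded links. The condition involves at most $C\sqrt{N\log\log N}$ nodes. For $m\le cm_*$ with $c$ small, it has probability at least $N^{-1/10}$, so $\mathbb EI\ge N^{9/10}$. Changing the status of one node changes $I$ by at most $C\sqrt{N\log\log N}$. The Efron--Stein inequality gives
\[
\mathrm{Var}\,I\le CmN\log\log N\le N^{3/2+o(1)} .
\]
Hence $I\ge\mathbb EI/2$ w.h.p.

A route of length at most $t$ through $e$ has an end within distance $t/2$ of $e$. So a secluded link can lie on a route between boundary nodes only if they are far. Given that $e$ is secluded, the probability of this is at most $C\mu^2N/\log^4N=o(1)$. The expected number of secluded links that lie on such a route is thus $o(\mathbb EI)$. W.h.p. some secluded link lies on none. \hfill$\blacksquare$

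\medskip
Proof of \emph{Theorem} \ref{T:irregular}: the lower bound is Lemma~\ref{L:lower} with $E_0=E$ and $\ell=A\log N$. For the upper bound we find resolved walks, and then reduce to a cubic network.

By thinness there is $c_0>0$ such that no subgraph with at most $c_0\log N$ nodes has positive excess. A ball of radius $\rho$ with two cycles contains a subgraph of positive excess with at most $4\rho+1$ nodes. So for $\rho=\lfloor\frac15c_0\log N\rfloor$, every ball of radius $\rho$ contains at most one cycle.

Define frames using $g=\lfloor c_1\log N\rfloor$ with $c_1$ small, so that (P3) holds. Call a node \emph{exceptional} if its ball of radius $5g$ contains a cycle. That cycle has length at most $10g+1$. Distinct cycles of at most this length are at distance more than $2\rho/3$. Choose one node on each. The balls of radius $\lfloor\rho/3\rfloor$ around these nodes are disjoint, and each has at least $3^{\rho/3-2}$ nodes. Hence there are at most $N^{1-2c_2}$ such cycles, with $c_2>0$ independent of $c_1$. For small $c_1$, at most $N^{1-c_2}$ nodes are exceptional.

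Every link has a proper frame by Lemma~\ref{L:frame}. So does every walk of length at most $g$ that starts at an unexceptional node. In a proper frame each stem leads to at least $3^{g-2}$ leaves of the core. None of them is a boundary node with probability at most $\exp(-N^{-\gamma}3^{g-2})$. There are polynomially many frames. For $\gamma=c_1/2$, w.h.p. all these links and walks are therefore resolved. In particular, the routes determine $\bx$.

Now build a cubic network $G'$ whose links are three copies $(e,1),(e,2),(e,3)$ of each link $e$ of $G$. If $e_1,\dots,e_p$ are the links at a node $u$, replace $u$ by $p$ nodes. The $i$-th is incident with $(e_i,1)$, $(e_{i+1},2)$ and $(e_{i+2},3)$, with indices modulo $p$. Then $G'$ has $2n$ nodes and $3n$ links. The projection to $G$ is injective on the links at each node, so $G'$ is simple and walks project to walks.

We check that $G'$ is thin. Take a subgraph with $v\le N/A$ nodes, and repeatedly delete nodes of degree at most one. This does not lower the excess. The excess of what remains is half its number of nodes of degree three. Its projection has at most $v$ nodes and minimum degree at least two, and it has at least $1/\Delta$ times as many nodes of degree three or more. So the original excess is at most $\Delta Av/\log(N/v)$. Since $2n\le\Delta N$, the network $G'$ is $A'$-thin for some $A'=A'(A,\Delta)$.

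Let $\mathcal A$ consist of the walks of $G'$ whose projections are resolved. These are paths, and they include all links. For each length up to $g$, they omit at most a fraction $\Delta N^{-c_2}\le g^{-2}$ of the walks. Theorem~\ref{T:design} gives a $3k$-stable family of at most $C\Psi(3n,g,3k)\le C\Psi(n,\log N,k)$ members of $\mathcal A$.

Probe the four routes that resolve the projection of each member. If $\bw$ lies in the null space of these routes, then the vector $w'_{(e,i)}=w_e$ lies in the null space of the family. For $|S|\le k$ this gives $3\|\bw_S\|_1\le\frac16\|\bw'\|_1=\frac12\|\bw\|_1$, so the routes are $k$-stable. \hfill$\blacksquare$

\end{document}
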